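# Sharing the weight budget across folds in cross-weighted multiple testing

Claude

*Autonomous unpublished manuscript*

## Summary

Cross-weighting learns p-value weights out of fold and gives each fold a total weight equal to its size. When dependence dictates the folds, they may differ in their covariates, and the optimal weights may then violate this constraint. We ask whether weight can be moved between folds while keeping finite-sample error control under arbitrary within-fold dependence. For categorical covariates, we study the smallest false discovery rate (FDR) level at which *any* procedure can asymptotically make as many discoveries as the optimally weighted Benjamini–Hochberg procedure at level $a<1/2$. With two folds that both contain every covariate value, this level is exactly $a+\Delta a(1-2a)$, where $\Delta$ measures their covariate imbalance. If every covariate value occurs in three folds, it is $a$. For finite models in which any $K-1$ of the $K$ folds identify the distribution, its worst-case value is exactly $\{1-(1-2a)^K\}/2$, and it is at most $a$ when any $K-2$ folds suffice. We also give a closed-form normalization, based on leaving out two folds at a time, that moves weight between folds for any learning algorithm and retains finite-sample guarantees.

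**Keywords:** Benjamini–Hochberg, block dependence, cross-weighting, false discovery rate, impartial division, p-value weighting

## 1 Introduction

Weighted multiple testing distributes a fixed amount of error over $m$ hypotheses. Given p-values $P_i$ and weights $W_i\ge0$ with $\sum_iW_i\le m$, hypothesis $i$ is rejected when $P_i/W_i$ is small (Genovese et al., 2006). Ignatiadis and Huber (2021), henceforth IH, showed how to learn the weights from covariates $X_i$ without losing finite-sample validity. They partition the hypotheses into independent folds $I_1,\dots,I_K$ and learn the weights of each fold from the other folds. They also require

$$\sum_{i\in I_\ell}W_i=|I_\ell|\qquad\text{for every fold }\ell. \tag{1}$$

Constraint (1) costs little when the folds are large random subsets. Under dependence, however, the folds are chromosomes, laboratories or spatial regions, and their covariates need not be alike.

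For example, take three folds and three covariate strata, all of equal size. Suppose that stratum $g$ has 80% of its hypotheses in fold $g$ and 10% in each other fold. If only stratum 1 contains signal, the best weights place 80% of the budget in fold 1. Every fold has enough data to learn this, but (1) allows fold 1 only a third of the budget. To recover the optimal thresholds, the nominal level would have to be multiplied by 2.4.

### 1.1 Moving weight between folds

Is this loss caused by the particular rule (1), or is it forced by finite-sample validity? We show that the answer depends on how many folds can learn the same thing.

If the weights can be learned with any *two* folds left out, the loss is avoidable. We let the ratio of the weights of two hypotheses be decided by the folds that contain neither of them. These ratios need not be mutually consistent, but a simple formula turns them into weights that never exceed the global budget (Theorem 1).

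If the weights can only be learned with *one* fold left out, some loss may be unavoidable for every procedure, whether or not it uses weights. We compute this loss exactly for two folds, and to first order in the level for general designs (Theorem 2). We also compute its exact worst case over finite models with $K$ folds (Theorem 3).

### 1.2 Related work

Roquain and van de Wiel (2009) studied optimal weights for FDR control. IH (Proposition 1) and Durand (2019) showed that cross-weighting loses no power asymptotically when the folds have the same composition. Their error guarantees for these optimal procedures are asymptotic and assume independence or weak dependence.

Under arbitrary dependence within independent blocks, IH give finite-sample procedures subject to (1). Guo and Sarkar (2020) give a two-stage FDR procedure and an adaptive Bonferroni procedure in this setting, without covariates.

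Fixed budgets have been relaxed under other assumptions. E-values that are independent of the p-values need no normalization (Ignatiadis et al., 2024). For independent null p-values, leave-one-out arguments give data-dependent weights (Li and Zhang, 2023; Zhao and Zhou, 2024; Ignatiadis et al., 2026). We know of no earlier result on whether oracle power is attainable with heterogeneous, internally dependent folds.

Several of our tools are borrowed. Lemma 1 is a known inequality for reciprocal matrices (Stein and Mizzi, 2007), and its three-agent case underlies the impartial division rule of de Clippel et al. (2008). Leave-two-out fits appear in the analysis of the jackknife+ (Barber et al., 2021). Rounding with a shared random offset, used in Supplement S1, comes from Goldberg and Hartline (2003) and Impagliazzo et al. (2022). The difference between leaving out one fold and two parallels that between detecting and correcting an error (Hamming, 1950).

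### 1.3 Outline

Section 2 introduces pairwise cross-weighting and proves its guarantees. Section 3 determines the level needed for oracle power, and Section 4 discusses consequences and limitations. The upper and lower bounds of Section 3 are proved in Supplements S1 and S2.

## 2 Pairwise cross-weighting

We treat the covariates and folds as fixed. Let $\mathscr H_0\subset[m]$ index the null hypotheses. A procedure makes $R$ rejections, of which $V$ are null. We write $\mathrm{FDP}=V/(R\vee1)$, $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and $\mathrm{FWER}=\mathbb P[V\ge1]$. The following is Assumption 2 of IH for fixed covariates.

**Assumption 1** (Independent folds). The vectors $(P_i)_{i\in I_\ell}$, $\ell\in[K]$, are independent, and $\mathbb P[P_i\le t]\le t$ for all $t\in[0,1]$ and $i\in\mathscr H_0$.

### 2.1 Example: normalizing across folds

The obvious way to drop (1) is to learn each weight out of fold and then rescale all $m$ weights by a common factor. This fails, because a fold can gain weight by lowering the weights of the others.

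To see this, take $K$ folds with one uniform p-value each. Give a hypothesis raw weight 1 if all other p-values exceed $\alpha$, and raw weight $\varepsilon$ otherwise. When exactly one p-value is at most $\alpha$, its Bonferroni threshold after rescaling is $\alpha/\{1+(K-1)\varepsilon\}$. As $\varepsilon\to0$, the FWER is therefore at least $K\alpha(1-\alpha)^{K-1}-o(1)$.

### 2.2 Finite-sample control with pairwise honest weights

The remedy is to deny a fold any influence over how it compares with another fold.

**Specification 1** (Pairwise honesty). For all $\ell,k\in[K]$, including $\ell=k$, a strictly positive function $\widehat W^{-\ell k}=\widehat W^{-k\ell}$ is learned from the covariates and the p-values outside $I_\ell\cup I_k$. For $i\in I_\ell$, $j\in I_k$ and $i\in S\subset[m]$, put

$$Q_{ij}=\frac{\widehat W^{-\ell k}(X_j)}{\widehat W^{-\ell k}(X_i)},\qquad B_i(S)=\frac1{\sum_{j\in S}Q_{ij}},\qquad W_i=mB_i([m]). \tag{2}$$

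Computing the weights takes $K(K+1)/2$ fits and $O(Km)$ further operations. No p-value in the fold of $i$ enters $B_i(S)$. The budget is respected even when the fitted functions disagree.

**Lemma 1.** For every nonempty $S\subset[m]$, $\sum_{i\in S}B_i(S)\le1$.

*Proof.* Write $x_i=B_i(S)$. Since $Q_{ij}Q_{ji}=1$,

$$\sum_{i\in S}x_i=\sum_{i,j\in S}x_i^2Q_{ij}=\frac12\sum_{i,j\in S}\left(x_i^2Q_{ij}+x_j^2Q_{ji}\right)\ge\Big(\sum_{i\in S}x_i\Big)^2.\qquad\square$$

**Definition 1** (Procedures at level $\alpha$).

- *Pairwise Holm.* Start with $S=[m]$. While some $i\in S$ has $P_i\le\alpha B_i(S)$, reject it and remove it from $S$.
- *$\tau$-censored weighted Benjamini–Hochberg (BH)* (Li and Barber, 2019). Find the largest $r$ such that at least $r$ indices satisfy $P_i\le(\alpha W_ir/m)\wedge\tau$, and reject these indices.
- *Weighted Benjamini–Yekutieli (BY).* Apply weighted BH with $\tau=1$ at level $\alpha/h_m$, where $h_m=\sum_{r=1}^m1/r$.
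- *Forecast procedure.* For each $\ell$, compute a forecast $\widehat R_\ell>0$ of the total number of discoveries from the p-values outside $I_\ell$. Call $i\in I_\ell$ a candidate if $P_i\le\alpha W_i\widehat R_\ell/m$. Reject all candidates if there are at least $\max_\ell\widehat R_\ell$ of them, and nothing otherwise.

The last procedure is a simple instance of the self-consistency argument behind e-BH (Blanchard and Roquain, 2008; Wang and Ramdas, 2022).

**Theorem 1** (Error control without fold-wise budgets). Let the weights follow Specification 1.

(a) Under Assumption 1, pairwise Holm has $\mathrm{FWER}\le\alpha$.

(b) Under Assumption 1, weighted BY and the forecast procedure have $\mathrm{FDR}\le\alpha$.

(c) Suppose instead that each null p-value is super-uniform and independent of the vector of all other p-values. Suppose also that the learners see each $P_j$ only through $P_j\mathbf 1(P_j>\tau)$. Then $\tau$-censored weighted BH has $\mathrm{FDR}\le\alpha$. The same holds with the null-proportion adaptive weights

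$$\widetilde W_i=m(1-\tau')B_i(L\cup\{i\}),\qquad L=\{j:P_j>\tau'\},\quad\tau\le\tau'<1.$$

*Proof.* (a) Just before the first false rejection, $S\supset\mathscr H_0$. The rejected null therefore satisfies $P_i\le\alpha B_i(\mathscr H_0)$. As $B_i(\mathscr H_0)$ is independent of $P_i$, Lemma 1 gives $\mathrm{FWER}\le\alpha\,\mathbb E\sum_{i\in\mathscr H_0}B_i(\mathscr H_0)\le\alpha$.

(b) Condition on the p-values outside the fold of a null $i\in I_\ell$. For the forecast procedure, $i$ contributes at most $\mathbf 1(P_i\le\alpha W_i\widehat R_\ell/m)/\widehat R_\ell$ to the FDP. This has conditional mean at most $\alpha W_i/m$.

For BY, the same bound follows from $\mathbb E[\mathbf 1(U\le cN)/N]\le ch_m$. This inequality holds for super-uniform $U$, constant $c>0$ and any random $N\in[m]$ (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008, Lemma 3.2). In both cases, sum over $i$ and apply Lemma 1.

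(c) Let $R_i\ge1$ be the number of rejections after replacing $P_i$ by 0. If $i$ is rejected, then $P_i\le\tau$, so this replacement changes no weight and $R=R_i$. The pair $(W_i,R_i)$ does not depend on $P_i$. Hence $\mathrm{FDR}\le(\alpha/m)\sum_{i\in\mathscr H_0}\mathbb E[W_i]\le\alpha$.

The first inequality holds equally for $\widetilde W_i$. Since $B_i(L\cup\{i\})$ does not depend on $P_i$, and $\mathbb P[i\in L]\ge1-\tau'$ for null $i$,

$$\sum_{i\in\mathscr H_0}\mathbb E[\widetilde W_i]\le m\,\mathbb E\sum_{i\in\mathscr H_0\cap L}B_i(L)\le m.\qquad\square$$

### 2.3 Recovering the globally normalized weights

Little budget is wasted when the fits nearly agree, whatever the composition of the folds.

**Proposition 1.** Let $W^*\ge0$ satisfy $\sum_iW^*(X_i)=m$. If $|\widehat W^{-\ell k}(X_i)-W^*(X_i)|\le\delta$ for all $\ell,k,i$, then $W_i\ge\{W^*(X_i)-\delta\}/(1+\delta)$ for all $i$.

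*Proof.* We may assume $W^*(X_i)>\delta$. Then $Q_{ij}\le\{W^*(X_j)+\delta\}/\{W^*(X_i)-\delta\}$. Sum over $j$. $\square$

With two folds, $\widehat W^{-12}$ is learned from no p-values, so it cannot track an unknown $W^*$. The next section shows that no other method overcomes this.

## 3 The level needed for oracle power

### 3.1 Designs, scenarios and the oracle

Let $X_i\in[G]$. The *cell* $(\ell,g)$ consists of the hypotheses in fold $\ell$ and stratum $g$, and has size $m\mu_{\ell g}$. The proportions $\mu_{\ell g}$ are fixed and rational, and $m$ runs through the integers that make all cell sizes integral. Folds and strata are nonempty. Put

$$\mu_g=\sum_\ell\mu_{\ell g},\qquad\nu_{\ell g}=\mu_{\ell g}/\mu_g,\qquad u_\ell=\max_g\nu_{\ell g}.$$

Thus $u_\ell$ is the largest share of any stratum held by fold $\ell$. We say that $g$ *meets* $\ell$ if $\mu_{\ell g}>0$.

A *scenario* is a vector $\theta=(F_1,\dots,F_G)$ of continuous concave distribution functions on $[0,1]$ with $F_g(0)=0$. Under $\mathbb P_\theta$, the p-values are independent and $P_i\sim F_{X_i}$. We write $\Theta_{\rm all}$ for the set of all scenarios. The oracle discovery rate at level $a$ is

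$$D_a(\theta)=\max_{t\in[0,1]^G}\Big\{\sum_g\mu_gF_g(t_g)\;:\;\sum_g\mu_gt_g\le a\sum_g\mu_gF_g(t_g)\Big\}. \tag{3}$$

This is the population version of the program that IH (Section 4.2) recommend for learning BH weights, solved over all folds together.

**Definition 2** (Level needed for oracle power). A procedure, defined for every $m$ and possibly randomized, is *valid at level $\alpha$* if $\mathrm{FDR}\le\alpha$ for every $m$ and every distribution satisfying Assumption 1. It is *$a$-efficient on $\Theta$* if

$$\mathbb P_\theta[R/m\ge D_a(\theta)-\eta]\to1\qquad\text{for all }\theta\in\Theta,\ \eta>0.$$

We let $\alpha^*(a,\Theta)$ be the infimum of the levels at which some $a$-efficient procedure is valid.

Efficiency is required only under independence, and it concerns only the number of discoveries. The procedure need not reject the same hypotheses as the oracle. Both choices make our lower bounds stronger.

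**Corollary 1** (Efficiency of pairwise cross-weighting). Let $a/\alpha<\gamma<1$. Suppose that for each $\theta\in\Theta$ with $D_a(\theta)>0$ there is a maximizer $t$ of (3) such that, in $\mathbb P_\theta$-probability and for all $\ell,k,g$,

$$\widehat W^{-\ell k}(g)\to t_g\Big/\sum_h\mu_ht_h,\qquad\widehat R_\ell/m\to\gamma D_a(\theta).$$

Then the forecast procedure is valid at level $\alpha$ and $a$-efficient on $\Theta$.

*Proof.* Validity is Theorem 1(b). By Proposition 1 and the constraint in (3), the thresholds in stratum $g$ are at least $(\alpha\gamma/a)t_g-o_{\mathbb P}(1)$. They are therefore at least $t_g$ with probability tending to one. The fraction of candidates is then at least $D_a(\theta)-o_{\mathbb P}(1)$, so their number exceeds every forecast with probability tending to one. $\square$

### 3.2 Unrestricted distributions: two folds versus three

Call two folds *linked* if some stratum meets these two folds and no other. Define

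$$\Lambda=\max\big(\{1\}\cup\{u_\ell+u_k:\ \ell\text{ and }k\text{ are linked}\}\big).$$

**Theorem 2** (The cost of covariate imbalance). Let $0<a<1/2$, and let every stratum meet at least two folds. Write $\alpha^*=\alpha^*(a,\Theta_{\rm all})$.

(a) If $K=2$, then

$$\alpha^*=a+\Delta\,a(1-2a),\qquad\Delta=\max_g\nu_{1g}-\min_g\nu_{1g}=u_1+u_2-1.$$

(b) If every stratum meets at least three folds, then $\alpha^*=a$.

(c) In general, $\max\{a,\ \Lambda a-5a^{5/4}\}\le\alpha^*\le\Lambda a$. In particular, $\alpha^*/a\to\Lambda$ as $a\to0$.

With two folds, oracle power thus comes at no cost exactly when the folds have the same covariate distribution. If two strata are split 80:20 and 20:80, matching the oracle at level $0.1$ requires level $0.148$. In the three-fold example of Section 1, any level above $0.1$ suffices. Part (c) also shows that $\alpha^*=a$ whenever no fold holds more than half of any stratum.

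The idea of the lower bound is as follows. Let $\theta$ place signal in the stratum where fold 1 has its largest share, and let $\theta'$ do the same for fold 2. Suppose that fold 1 usually looks like $\theta'$. With probability $a$, its nulls jointly become small and it looks like $\theta$ instead. Suppose that fold 2 behaves in the opposite way.

The folds then agree with probability $2a(1-a)$. On that event the data have exactly the law of one of the two scenarios, so an efficient procedure must make its discoveries. But the agreement always favors the fold whose signal is spurious. A third fold prevents this, because it can side with only one of the two scenarios at a time.

### 3.3 Restricted models: identification with one or two folds left out

A model for the $F_g$ lets a fold be informed by strata that it does not meet. Let $\theta_\ell=(F_g:\mu_{\ell g}>0)$ be the part of $\theta$ visible in fold $\ell$. We say that $\Theta$ has *distance at least $d$* if any two of its scenarios differ in at least $d$ of their $K$ parts. Equivalently, any $K-d+1$ folds identify the scenario. Distance two is what is needed to identify the model out of fold.

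**Theorem 3** (Out-of-fold identification does not suffice). Let $0<a<1/2$ and $K\ge2$, and put

$$v_K(a)=\tfrac12\{1-(1-2a)^K\}.$$

(a) If $\Theta$ is finite with distance at least three, then $\alpha^*(a,\Theta)\le a$.

(b) If $\Theta$ is finite with distance at least two, then $\alpha^*(a,\Theta)\le v_K(a)$.

(c) For the design in which each fold is its own stratum, the supremum of $\alpha^*(a,\Theta)$ over finite families of distance at least two equals $v_K(a)$.

For small $a$, $v_K(a)\sim Ka$. Hence a Bonferroni factor over the folds can be unavoidable, even though the optimal weights of each fold can be learned consistently from the others. For $K=5$ and $a=0.1$, the level is $0.336$.

The number $v_K(a)$ is the probability that a $\mathrm{Binomial}(K,a)$ variable is odd. In the extremal model, an odd number of folds carry signal, and each fold can imitate signal with probability $a$.

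## 4 Discussion

The choice of folds affects the attainable power as well as validity. The relevant quantities, $\Delta$ and $\Lambda$, can be read from the table of folds against strata before any p-value is seen. When that table is unbalanced, each stratum should be represented in three folds where possible. The normalization (2) can then be used with an existing learner.

Some limitations remain. Theorem 2(c) is sharp only to first order, and Theorem 3(b) is proved for finite families. Our benchmark (3) does not adapt to the null proportion. The lower bounds use strong within-fold dependence, which Assumption 1 allows but a particular application may exclude. Finally, the procedures of Supplement S1 are proof devices, and we have not studied the finite-sample power of (2) beyond Proposition 1.

## Supplement S1: Upper bounds

Fix $b\in(a,1/2)$ and a small $\varepsilon\in(0,1)$. We construct $a$-efficient procedures whose FDR is at most $\varepsilon$ plus the claimed bound evaluated at $b$. Letting $\varepsilon\downarrow0$ and then $b\downarrow a$ proves the upper bounds.

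### S1.1 Consensus rules

A *consensus rule* has three ingredients:

- a finite-valued message $Z_\ell$ computed from each fold $\ell$;
- a set $C$ of words $z=(z_1,\dots,z_K)$;
- for each $z\in C$, vectors $t(z),s(z)\in[0,1]^G$ with $d:=\sum_g\mu_gs_g>0$ and $\sum_g\mu_gt_g\le bd$.

Let $\widehat F_{\ell g}$ be the empirical distribution function of cell $(\ell,g)$. The rule rejects $\{i:P_i\le t_{X_i}(Z)\}$ if $Z\in C$ and every nonempty cell satisfies

$$s_g\le\widehat F_{\ell g}(t_g)\le s_g+\varepsilon d. \tag{4}$$

Otherwise it rejects nothing.

For $z\in C$, define $\rho_g=\mu_gs_g/d$, $\sigma_g=\mu_gt_g/(bd)$ and $c_\ell=\sum_g\nu_{\ell g}\sigma_g$. Then

$$\sum_g\rho_g=1,\qquad\sum_\ell c_\ell=\sum_g\sigma_g\le1,\qquad c_\ell\le u_\ell.$$

Given a distribution satisfying Assumption 1, let $p_\ell$ be the law of $Z_\ell$ and $p(z)=\prod_\ell p_\ell(z_\ell)$. Terms with $p(z)=0$ are omitted from sums.

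**Lemma 2.** A consensus rule satisfies

$$\mathrm{FDR}\le\varepsilon+\sum_{z\in C}p(z)\sum_{\ell,g}\nu_{\ell g}\min\Big\{\rho_g(z),\frac{b\sigma_g(z)}{p_\ell(z_\ell)}\Big\}. \tag{5}$$

Suppose further that distinct words of $C$ differ in at least two coordinates. Let $Z^{(\ell)}$ be the unique word of $C$ that agrees with $Z$ outside coordinate $\ell$, and put $c_\ell(Z^{(\ell)})=0$ if there is none. Then

$$\mathrm{FDR}\le\varepsilon+b\,\mathbb E\sum_\ell c_\ell(Z^{(\ell)}). \tag{6}$$

*Proof.* Fix $z\in C$, and let $V_{\ell g}$ count the nulls in cell $(\ell,g)$ with $P_i\le t_g(z)$. If $Z=z$ and the rule rejects, (4) gives $R\ge md$ and

$$\mathrm{FDP}\le\varepsilon+\sum_{\ell,g}\frac{\min\{V_{\ell g},\,m\mu_{\ell g}s_g\}}{md}.$$

By independence of the folds,

$$\mathbb E[V_{\ell g}\mid Z=z]=\mathbb E[V_{\ell g}\mid Z_\ell=z_\ell]\le m\mu_{\ell g}t_g/p_\ell(z_\ell).$$

This proves (5). Keeping only the second entry of each minimum bounds the sum in (5) by

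$$b\sum_\ell\sum_{z\in C}c_\ell(z)\prod_{k\ne\ell}p_k(z_k),$$

which gives (6). $\square$

### S1.2 Upper bounds in Theorem 2

**The rule.** Let $n=\lceil m^{1/5}\rceil$, and draw one $U\sim U[0,1]$ independently of the data. For each stratum that it meets, fold $\ell$ reports the function

$$\widetilde F_{\ell g}(t)=\frac1n\big(\lfloor n\widehat F_{\ell g}(t)+U\rfloor-1\big)_+,\qquad t\in\{0,1/n,\dots,1\}.$$

On this grid, $\widetilde F_{\ell g}\le\widehat F_{\ell g}\le\widetilde F_{\ell g}+2/n$.

Call a word *unanimous* if, for every $g$, all folds meeting $g$ report the same function $\widetilde F_g$. For such a word, let $t$ solve (3) over the grid, with $\widetilde F_g$ in place of $F_g$ and $b$ in place of $a$. Put $s_g=\widetilde F_g(t_g)$. Let $C$ consist of the unanimous words with $\varepsilon d\ge2/n$. Condition (4) then holds whenever $Z\in C$.

**Efficiency.** We have $\mathbb P[\lfloor x+U\rfloor\ne\lfloor x'+U\rfloor]\le|x-x'|$. Under $\mathbb P_\theta$, a union bound over the grid therefore shows that $Z$ is unanimous with probability $1-O(n^2m^{-1/2})\to1$.

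Suppose $D=D_a(\theta)>0$, and round a maximizer of (3) up to the grid. The resulting $t'$ satisfies $\sum_g\mu_gt'_g\le aD+1/n$ and $\sum_g\mu_g\widetilde F_g(t'_g)\ge D-o_{\mathbb P}(1)$. Since $b>a$, it is feasible with probability tending to one. Hence $Z\in C$ with probability tending to one, and $R/m\ge d\ge D-o_{\mathbb P}(1)$.

**Validity in (b) and (c).** Condition on $U$. Distinct unanimous words differ in at least two coordinates, so (6) applies.

If $Z$ is unanimous, every $Z^{(\ell)}$ that exists equals $Z$, and the sum in (6) is at most 1. Otherwise, two folds $\ell,k$ disagree about some stratum $g$, and only $Z^{(\ell)}$ and $Z^{(k)}$ can exist. If a third fold meets $g$, it disagrees with one of the two, so at most one of these words exists. If no third fold meets $g$, then $\ell$ and $k$ are linked, and the sum is at most $u_\ell+u_k$.

Thus $\mathrm{FDR}\le\varepsilon+\Lambda b$. In case (b) no folds are linked, so $\Lambda=1$.

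**Validity in (a).** Both folds meet every stratum, so the words of $C$ have the form $(z,z)$. Let $A=\{z:p_1(z)\le p_2(z)\}$.

For $z\in A$, the minimum in (5) is at least as large for $\ell=1$ as for $\ell=2$. Replacing $(\nu_{1g},\nu_{2g})$ by $(u_1,1-u_1)$ can therefore only increase the sum. After summing over $g$, the term of $(z,z)$ is at most

$$u_1p_2(z)\min\{p_1(z),b\}+(1-u_1)\,b\,p_1(z).$$

The symmetric bound holds outside $A$. With $x=p_1(A)$ and $y=p_2(A^c)$, we obtain $\mathrm{FDR}\le\varepsilon+\phi(x,y)$, where

$$\phi(x,y)=u_1(1-y)(x\wedge b)+(1-u_1)bx+u_2(1-x)(y\wedge b)+(1-u_2)by.$$

In each variable, $\phi$ is affine on $[0,b]$ and on $[b,1]$. Its maximum is therefore attained on $\{0,b,1\}^2$. We have $\phi(x,0)\le b$ and $\phi(1,y)=b-\Delta by\le b$, and likewise $\phi(0,y)\le b$ and $\phi(x,1)\le b$. The remaining value is $\phi(b,b)=b+\Delta b(1-2b)$. $\square$

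### S1.3 An extremal inequality

**Lemma 3.** Let $0<b\le1/2$, and let $p$ be a product law on a finite set of words of length $K$. If distinct words of $C$ differ in at least two coordinates, then

$$\sum_{z\in C}p(z)\min\Big\{1,\frac b{\min_\ell p_\ell(z_\ell)}\Big\}\le v_K(b).$$

*Proof.* For $K=1$, the set $C$ has at most one word, and the sum is at most $b=v_1(b)$.

For the induction step, put $v=v_{K-1}(b)\le1/2$, so that $v_K(b)=b+(1-2b)v\ge v$. Write words as $(y,x)$, where $x$ is the last coordinate. The slices $C_x=\{y:(y,x)\in C\}$ are pairwise disjoint, and each satisfies the hypothesis of the lemma. Let

$$\gamma(y)=\min\Big\{1,\frac b{\min_{\ell<K}p_\ell(y_\ell)}\Big\}\in[b,1].$$

By induction, $\sum_{y\in C_x}p(y)\gamma(y)\le v$ for every $x$. The sum to be bounded is

$$\Sigma=\sum_x\sum_{y\in C_x}p(y)\max\{p_K(x)\gamma(y),\ p_K(x)\wedge b\}.$$

*Case 1: $\max_xp_K(x)\le1-b$.* Each maximum is at most $b+(p_K(x)-b)_+\gamma(y)$. Since the slices are disjoint,

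$$\Sigma\le b+v\sum_x(p_K(x)-b)_+.$$

The last sum is at most $1-2b$. This is immediate if two or more of its terms are positive, and it follows from the case assumption otherwise.

*Case 2: $p_K(x_0)=1-\eta$ for some $x_0$ and $\eta<b$.* Every other symbol has probability at most $\eta$, and its slice avoids $C_{x_0}$. Hence $\Sigma\le\chi(\eta)$, where

$$\chi(\eta)=\eta+\sum_{y\in C_{x_0}}p(y)\big[\max\{(1-\eta)\gamma(y),\,b\}-\eta\big].$$

The function $\chi$ is convex on $[0,b]$. As $\gamma\ge b$, we have $\chi(0)\le v$. As $((1-b)\gamma-b)_+\le(1-2b)\gamma$, we have $\chi(b)\le b+(1-2b)v$. Both values are at most $v_K(b)$. $\square$

### S1.4 Proof of Theorem 3(a, b)

Let $Z_\ell$ be the element of the finite set $\{\theta_\ell:\theta\in\Theta\}$ closest in supremum norm to the empirical distribution functions of fold $\ell$. Let $C$ consist of the words $(\theta_1,\dots,\theta_K)$ with $\theta\in\Theta$ and $D=D_a(\theta)>0$.

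For such a word, take a maximizer $t$ of (3) and put $s_g=(F_g(t_g)-\varepsilon D/4)_+$. Then $d\ge(1-\varepsilon/4)D$, so $\sum_g\mu_gt_g\le bd$ once $a\le b(1-\varepsilon/4)$.

Under $\mathbb P_\theta$, the Glivenko–Cantelli theorem shows that, with probability tending to one, all messages are correct and (4) holds. The rule is therefore $a$-efficient.

Any two of the words $Z^{(\ell)}$ differ in at most two coordinates. Under (a) they must coincide, and (6) gives $\mathrm{FDR}\le\varepsilon+b$.

For (b), the inner sum in (5) is at most $\min\{1,b/\min_\ell p_\ell(z_\ell)\}$. Lemma 3 gives $\mathrm{FDR}\le\varepsilon+v_K(b)$. $\square$

## Supplement S2: Lower bounds

Throughout, we consider a procedure that is valid at level $\alpha$ and $a$-efficient on the family in question. We use a small parameter $\delta>0$. Constants in $O(\delta)$ may depend on $a$ and the design.

### S2.1 Folds that imitate a scenario

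Give the folds independent, finite-valued states $\xi_\ell$. For each cell $(\ell,g)$ and each value of $\xi_\ell$, specify a *displayed density* $f$ and a *null density* $q$ on $[0,1]$, such that

$$(1-\delta)q\le f\ \text{ in every state},\qquad\mathbb E_{\xi_\ell}[q(x)]=1\ \text{ for all }x. \tag{7}$$

Declare each hypothesis null with probability $1-\delta$, independently of everything else. Given the states and the null set, draw independent p-values. Nulls have density $q$, and non-nulls have density $\{f-(1-\delta)q\}/\delta$.

Given the null set alone, the folds are independent and the null p-values are uniform. Assumption 1 holds, so $\mathbb E[\mathrm{FDP}]\le\alpha$. This remains true if the whole construction depends on an index $\omega$ drawn beforehand.

Given $(\omega,\xi)$ alone, the p-values are independent with the displayed densities. Let $E$ be an event determined by $(\omega,\xi)$ on which the displayed densities are those of one fixed scenario $\theta$. Given $E$, the p-values have law $\mathbb P_\theta$ and are independent of $(\omega,\xi)$. Therefore

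$$\mathbb P[i\notin\mathscr H_0\mid E,P_1,\dots,P_m]=1-(1-\delta)\,\bar q(P_i)/f(P_i), \tag{8}$$

where $\bar q=\mathbb E[q\mid E]$ in the cell of $i$.

**Lemma 4.** Suppose that $\theta\in\Theta$ and $D_a(\theta)\ge D>0$. Suppose that in each cell, (8) is at most $\varepsilon+\psi_{\ell g}(P_i)$, where $\psi_{\ell g}\ge0$. Then

$$\liminf_m\mathbb E[\mathrm{FDP}\mid E]\ge1-\varepsilon-\Psi/D,\qquad\Psi=\sum_{\ell,g}\mu_{\ell g}\int\psi_{\ell g}\,dF_g.$$

*Proof.* Fix $D'\in(0,D)$. Condition on $E$, the p-values and the randomization of the procedure. If $R\ge mD'$, the conditional mean of the FDP is at least $1-\varepsilon-\sum_i\psi(P_i)/(mD')$, where each $i$ uses the function of its cell. Hence

$$\mathbb E[\mathrm{FDP}\mid E]\ge(1-\varepsilon)\,\mathbb P_\theta[R\ge mD']-\Psi/D'.$$

Apply efficiency and let $D'\uparrow D$. $\square$

### S2.2 Planting nulls in a cell

For $0<r\le\delta^2$ and $0<\beta<1$, let $F_{r,\beta}$ have density $1/\beta$ on its *signal interval* $[0,\beta r]$, and density $(1-r)/(1-\beta r)$ elsewhere. It is concave, and its signal interval has mass $r$. Every distribution displayed below either has this form or has density in $[1-\delta^2,1+\delta^2]$. In particular, $f\ge1-\delta^2$ everywhere, and $f\le1+\delta^2$ outside signal intervals.

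Consider a cell whose fold has two states. Suppose that the cell displays $F_{r,\beta}$ in one of them, called *on*, which has probability $\pi\le1-\delta$. Define the *window* $T=(\delta\beta r,\beta r]$ and $\lambda=\min\{1/\pi,1/\beta\}$. To *plant* the cell is to set

$$q_{\rm on}=\lambda\mathbf 1_T+\frac{1-\lambda|T|}{1-|T|}\mathbf 1_{T^c},\qquad q_{\rm off}=\frac{1-\pi q_{\rm on}}{1-\pi}.$$

Cells that are not planted have $q\equiv1$.

Both functions are densities, and they average to 1. On $T$, we have $q_{\rm on}\le1/\beta=f$ and $0\le q_{\rm off}\le1$. Outside $T$,

$$1-\delta^2\le q_{\rm on}\le1\le q_{\rm off}\le1+\frac{\delta^2}{1-\pi}\le1+\delta.$$

Since $(1-\delta)(1+\delta)\le f$, condition (7) holds. We will use three facts about (8).

1. In the window of a planted cell that is on, it is at most $\delta+(1-\beta/\pi)_+$. The window carries a fraction $1-\delta$ of the mass of the signal interval.
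2. Outside signal intervals and outside the windows of planted cells that are off, it is $O(\delta)$.
3. Suppose that a planted cell is off and has no signal interval. Suppose that, given $E$, its window is uniformly distributed over at least $1/\delta$ disjoint intervals. Then $\bar q\ge1-\delta$, so (8) is $O(\delta)$ on all of $[0,1]$.

**The bound $\alpha^*\ge a$ in Theorem 2.** Use a single state with $q\equiv1$, and let every stratum display $F_{r,a}$. Lemma 4 applies with $D=r$, $\varepsilon=O(\delta)$ and $\psi=(1-a)\mathbf 1_{[0,ar]}$. It gives $\alpha\ge a-O(\delta)$. Letting $\delta\to0$ completes Theorem 2(b), and also Theorem 2(a) when $\Delta=0$.

### S2.3 Lower bound in Theorem 2(a)

Let $\Delta>0$. Choose strata $g,h$ with $\nu_{1g}=u_1$ and $\nu_{2h}=u_2$. They are distinct because $u_1+u_2>1$.

Put $J=\lceil1/\delta\rceil$ and $r_j=\delta^{j+1}$ for $j\in[J]$. The windows $(\delta ar_j,ar_j]$ are disjoint. Let $\theta^j$ have $F_g=F_{r_j,a}$, and let $\bar\theta^j$ have $F_h=F_{r_j,a}$. In each, all other strata are uniform.

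Draw $\omega=(j,j')$ uniformly from $[J]^2$. The folds behave as follows.

- Fold 1 displays $\theta^j$ with probability $a$, and $\bar\theta^{j'}$ otherwise.
- Fold 2 displays $\bar\theta^{j'}$ with probability $a$, and $\theta^j$ otherwise.

Plant all four cells of strata $g$ and $h$, each being on when it displays signal.

Let $E$ fix the value of $j$ and require both folds to display $\theta^j$. The threshold $t_g=ar_j$, with all others zero, is feasible in (3), so we may take $D=\mu_gr_j$. Given $E$, the index $j'$ is still uniform, and fact 3 covers stratum $h$.

By fact 1, we may take $\psi=0$ on the window of cell $(1,g)$, and $\psi=1-a/(1-a)$ on the window of cell $(2,g)$. Take $\psi=1$ on $[0,\delta ar_j]$ in stratum $g$, and $\psi=0$ everywhere else. Lemma 4 gives

$$\liminf_m\mathbb E[\mathrm{FDP}\mid E]\ge1-(1-u_1)\frac{1-2a}{1-a}-O(\delta).$$

These events have total probability $a(1-a)$. The events on which both folds display $\bar\theta^{j'}$ have the same total probability, and they obey the same bound with $u_2$ in place of $u_1$. Therefore

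$$\alpha\ge2a(1-a)-a(1-2a)(2-u_1-u_2)-O(\delta)=a+\Delta a(1-2a)-O(\delta).$$

Let $\delta\to0$. $\square$

### S2.4 Lower bound in Theorem 2(c)

We may assume that $\Lambda=u_\ell+u_k>1$, where $\ell$ and $k$ are linked by a stratum $e$. Choose $g,h$ with $\nu_{\ell g}=u_\ell$ and $\nu_{kh}=u_k$. Again $g\ne h$, so by symmetry we may assume $h\ne e$.

Put $\eta=a^{1/4}$. Say that a stratum $g'$ has *signal* $(M',\beta')$ if its distribution is $F_{M'/\mu_{g'},\beta'}$. Rejecting its signal interval adds $M'$ to the objective of (3) and $\beta'M'$ to the left side of the constraint. Below, $M>0$ is small enough that every parameter $r$ is at most $\delta^2$. We define two scenarios, in which unmentioned strata are uniform.

- **If $g=e$**, put $\beta=a$. In $\theta'$, stratum $h$ has signal $(M_h,a)$ with $M_h=\eta M$. Scenario $\theta$ adds signal $(M,\beta)$ in $g$.
- **If $g\ne e$**, put $\beta=\eta^2$. In $\theta'$, stratum $h$ has signal $(M_h,a)$ with $M_h=M/\eta$, and stratum $g$ has signal $(M,\beta)$. Scenario $\theta$ adds signal $(M_e,a^2)$ in $e$, where $M_e=M(\beta-a)/(a-a^2)$.

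The scenarios differ only in stratum $e$, so every fold other than $\ell$ and $k$ displays both at once. Let fold $\ell$ display $\theta$ with probability $\beta$, and $\theta'$ otherwise. Let fold $k$ display $\theta'$ with probability $a$, and $\theta$ otherwise. Plant cell $(\ell,g)$ with on-state $\theta$, and cell $(k,h)$ with on-state $\theta'$.

*Both folds display $\theta$.* This event has probability $\beta(1-a)$. Rejecting all signal intervals satisfies the constraint in (3) with equality. Their total mass $D$ is $M+M_h$ in the first case and $M+M_h+M_e$ in the second. In both cases,

$$D\le\frac{M\beta}a\cdot\frac{1+\eta}{1-a}.$$

For the second case, this uses $M+M_e\le M\beta/\{a(1-a)\}$ and $M_h=\eta M\beta/a$.

Take $\psi=1$ on all signal intervals except the window of $(\ell,g)$, and $\psi=0$ elsewhere. Then $\Psi=D-(1-\delta)u_\ell M$. By Lemma 4, the event contributes asymptotically at least

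$$a\,u_\ell\frac{(1-a)^2}{1+\eta}-O(\delta)\ge a(u_\ell-3\eta)-O(\delta)$$

to $\mathbb E[\mathrm{FDP}]$.

*Both folds display $\theta'$.* This event has probability $a(1-\beta)$, and we may take $D=M_h$. In stratum $h$, take $\psi=1$ on the signal interval except for the window of $(k,h)$. In stratum $g$, take $\psi=1$ on $[0,\beta M/\mu_g]$, which contains the window of $(\ell,g)$. Take $\psi=0$ elsewhere.

Stratum $g$ adds $aM$ to $\Psi$ in the first case and $M$ in the second. Each is at most $\eta D$. The event therefore contributes asymptotically at least

$$a(1-\beta)(u_k-\eta)-O(\delta)\ge a(u_k-2\eta)-O(\delta).$$

Adding the two contributions and letting $\delta\to0$ gives $\alpha\ge\Lambda a-5a^{5/4}$. $\square$

### S2.5 Proof of Theorem 3(c)

Let $\mathbb G=\{0,1\}^n$ with addition modulo 2, where $2^n\ge1/\delta$. Assign distinct numbers $r_y\in\{\delta^2,\delta^3,\dots\}$ to the labels $y\in\mathbb G$. The *active* distribution with label $y$ is $F_{r_y,a}$. The *inactive* distribution with label $y$ has density $1+r_y(1-2x)$. All these distribution functions are distinct and concave.

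Let $\Theta$ consist of the assignments of these distributions to the $K$ folds in which an odd number of folds are active and the labels sum to zero. Changing one fold violates at least one of the two conditions. Thus $\Theta$ is finite and has distance at least two.

Draw $\omega=(y_1,\dots,y_K)$ uniformly from $\mathbb G^K$, and put $w=\sum_\ell y_\ell$. Independently across folds, fold $\ell$ is active with label $y_\ell+w$ with probability $a$, and is inactive with label $y_\ell$ otherwise. Plant each fold, with the active state on.

The set $S$ of active folds has odd size with probability $v_K(a)$. In that case the displayed labels $z_\ell$ sum to $w+|S|w=0$, so the displayed scenario belongs to $\Theta$.

Let $E$ fix this scenario, that is, the set $S$ and the labels $z$. For each $w\in\mathbb G$, exactly one $\omega$ with sum $w$ is compatible with $E$, namely $y_\ell=z_\ell+w\mathbf 1(\ell\in S)$. Hence $w$ is uniform given $E$. The window of an inactive fold $\ell$ is indexed by $z_\ell+w$, so fact 3 covers all inactive folds.

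In the active folds $\pi=\beta=a$, so fact 1 allows $\psi=0$ on their windows. Take $\psi=1$ on the rest of their signal intervals, and $\psi=0$ elsewhere. Lemma 4 applies with $D=\sum_{\ell\in S}\mu_\ell r_{z_\ell}$ and $\Psi=\delta D$. It gives $\liminf_m\mathbb E[\mathrm{FDP}\mid E]\ge1-O(\delta)$.

Summing over the events $E$ yields $\alpha^*(a,\Theta)\ge(1-O(\delta))\,v_K(a)$. Since $\delta$ is arbitrary, this and part (b) prove the claim. $\square$
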